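\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Borkar-Meyn Theorem for Stochastic Recursive Inclusions with Tame Nonlinear Parametrizations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Many stochastic approximation algorithms adjust a parameter $x$ by pulling a set-valued mean field back through the Jacobian of a model $f(x)$. We prove a stability theorem for such recursions, under martingale and finite-state Markov noise, in which the test of \textbf{Borkar and Meyn} is applied only to one-dimensional linear models. If these pass strictly, then for every locally Lipschitz semialgebraic or globally subanalytic model the step-weighted averages of $|f(x_n)|^2$ are almost surely bounded. The iterates themselves are almost surely bounded if the model is proper or if any positive weight decay is used. For models that are not globally Lipschitz, the updates are damped by a power of $1+|x|$. When the scaling limit exists, the test is sharp apart from its boundary case. The proof rests on a substitute for Euler's homogeneous function identity that holds for all these models. As an application, the divergence of on-policy nonlinear $TD(0)$ found by \textbf{Tsitsiklis and Van Roy} cannot occur in this class. We also find the exact threshold at which constant gradient errors destabilize stochastic gradient descent, for objectives in this class that are bounded below and have subgradients of linear growth.
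\end{abstract}

\section{Introduction}\label{intro}
We study the following recursion in $\R^d$:
\begin{equation}\label{rec}
x_{n+1}=x_n+a(n)\,[\,y_n+M_{n+1}\,],\qquad
y_n=\lambda(x_n)\,\big(J_n^{\top}z_n-\mu x_n\big).
\end{equation}
Its ingredients are as follows.
\begin{itemize}
\item[(i)] $f:\R^d\to\R^m$ is a \textit{model}, possibly nonsmooth, and $J_n$ is a generalized Jacobian of $f$ at $x_n$.
\item[(ii)] $z_n\in H(f(x_n),Y_n)$ is the desired change in the output. Here $H$ is set-valued and $Y_n$ is a Markov chain.
\item[(iii)] $a(n)$ is the step size and $M_{n+1}$ is martingale noise.
\item[(iv)] $\mu\ge0$ is an optional weight decay, and $\lambda$ is a scalar that keeps the growth of $y_n$ linear. For a globally Lipschitz model with bounded $J_n$ we have $\lambda\equiv1$.
\end{itemize}
Temporal difference ($TD$) learning and $Q$-learning with function approximation have this form. In general $J_n^\top z_n$ is not a gradient, even on average. The $ODE$ method describes the limit of (\ref{rec}) once the iterates are known to be \textit{stable}, that is, almost surely bounded.

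In $2000$, \textbf{Borkar and Meyn} \cite{BM} derived stability from the asymptotic stability of a scaling limit of the mean field. \textbf{Ramaswamy and Bhatnagar} \cite{RB} carried this test over to the set-valued framework of \textbf{Bena\"im, Hofbauer and Sorin} \cite{BHS}, and applied it to gradient descent with constant errors. Their paper is our starting point. Versions with Markov noise appear in \cite{RB2,BCDKM,LCZ}. Another line of work derives stability from a Lyapunov function or an input-to-state stability hypothesis \cite{AMP,Vid,PSM}.

For (\ref{rec}), all these conditions have to be checked in parameter space. This is difficult for a nonlinear model. The scaling limit loses every direction in which the model grows slowly, so it often has whole lines of equilibria. There is also a real obstruction. In $1997$, \textbf{Tsitsiklis and Van Roy} \cite{TV} proved that on-policy $TD$ learning converges with linear models, and gave a spiral-shaped nonlinear model for which it diverges. Later guarantees change the algorithm \cite{Maei}, require a reversible chain \cite{Oll}, or keep the model close to its linearization \cite{CYLW}. The work closest to ours is that of \textbf{Brandfonbrener and Bruna} \cite{BB}. For homogeneous models, and some residual variants, they used Euler's identity to bound the lower limit of $|f(x(t))|$ along the mean $ODE$ of $TD$ learning.

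We show that homogeneity can be replaced by \textit{tameness}. Tame models include all semialgebraic ones, such as ReLU networks of any depth and width with biases. Our main result is Theorem~\ref{main}. Its dynamical hypothesis is that $\ip{z}{v}<0$ for all $v\neq0$ and $z\in H_\infty(v)$, where $H_\infty$ is the averaged scaling limit of $H$. This is the Borkar-Meyn test for the models $f(x)=xv$, $x\in\R$. \textit{It does not involve the model that is actually used.} For every locally Lipschitz tame model we conclude that, almost surely,
\begin{itemize}
\item the step-weighted averages of $|f(x_n)|^2$ are asymptotically below a deterministic constant;
\item the iterates are bounded, provided $f$ is proper or $\mu>0$.
\end{itemize}

The proof uses the following geometric fact (Theorem~\ref{euler}). For every such model there is a function $V\sim|x|^2/2$ with bounded Hessian such that, for large $x$,
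\begin{equation}\label{eulerintro}
\log|x|\cdot J\,\nabla V(x)=f(x)\log|f(x)|+O(1+|f(x)|).
\end{equation}
A homogeneous map of degree $k$ satisfies $Jx=kf(x)$. Thus, along $\nabla V$, a tame map behaves as if it were homogeneous of degree $\log|f(x)|/\log|x|$. This remains true inside thin curved valleys, where $Jx$ gives no useful information.

Section~\ref{sharp} shows which hypotheses cannot be dropped. Section~\ref{td} treats $TD$ learning. In Section~\ref{sgd} we return to the constant-error problem of \cite{RB}. For a locally Lipschitz tame objective $F$ that is bounded below and has subgradients of linear growth, the critical error level is exactly $\liminf_{|x|\to\infty}F(x)/|x|$.

\section{Preliminaries and Assumptions}
\subsection{Definitions and Notations}\label{defs}
We write $|\cdot|$ for Euclidean and operator norms, $B_t(x)$ for the closed ball of radius $t$ about $x$, and $B_t=B_t(0)$. The letter $C$ denotes finite constants that may change from line to line. We put $0\log0=0$. A map $f$ is \textit{proper} if $|f(x)|\to\infty$ as $|x|\to\infty$. A set-valued map is \textit{Marchaud} if it has closed graph, nonempty compact convex values and at most linear growth.

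A set or map is \textit{tame} if it is globally subanalytic; see \cite{DM}. Semialgebraic sets and maps are tame. We use three standard facts. Tame functions of one variable are eventually smooth, monotone and polynomially bounded. Tame families of nonempty sets have tame selections. The number of connected components is bounded in any tame family of sets.

Let $f:\R^d\to\R^m$ be tame and locally Lipschitz. A \textit{generalized Jacobian} of $f$ assigns to each $x$ a nonempty set $\mathcal J(x)$ of $m\times d$ matrices with the following property. There is a finite partition of $\R^d$ into tame $C^1$ manifolds $\mathcal M$, on each of which $f$ is $C^1$, such that
\begin{equation}\label{projformula}
Jw=D(f|_{\mathcal M})(x)\,w\qquad\text{for }x\in\mathcal M,\ J\in\mathcal J(x),\ w\in T_x\mathcal M .
\end{equation}
This holds when the rows of $J$ are Clarke subgradients of the components of $f$ \cite{BDLS}. It also holds for tame conservative fields, which include the outputs of backpropagation \cite{BP}.

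We need two deeper results of tame geometry.

\medskip\noindent\textbf{(G1) Lipschitz stratification.}
\textit{Given finitely many tame subsets of $B_1\subset\R^p$, there are closed tame sets $X^0\subset\dots\subset X^{p-1}\subset B_1$ and $X^p=\R^p$, with $0\in X^0$, and a constant $C$, such that the following hold. Put $X^{-1}=\emptyset$.}
\begin{itemize}
\item[(a)] \textit{$S^j=X^j\setminus X^{j-1}$ is empty or a $C^2$ manifold of dimension $j$. Each given set is a union of connected components of the $S^j$. We write $T_x$ for the tangent space of $S^j$ at $x\in S^j$.}
\item[(b)] \textit{Let $x\in S^j$, $j\ge1$, $v\in T_x$ and $|v|\le\dist(x,X^{j-1})$. Then there is a $C$-Lipschitz vector field $w$ on $\R^p$ with $w(x)=v$ and $w(z)\in T_z$ for all $z$.}
\end{itemize}
These stratifications were introduced by Mostowski. Their existence is due to \textbf{Parusi\'nski} \cite{Par94}; see also \cite[Theorem 2.6]{NV}. We stratify $B_1$ compatibly with the given sets, the origin and the unit sphere. Property (b) is the extension property for Lipschitz vector fields \cite[Proposition 1.5]{Par88}, applied to the field that equals $v$ at $x$ and $0$ on $X^{j-1}$. The last extension, to all of $\R^p$, is unconstrained and is given by Kirszbraun's theorem.

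\medskip\noindent\textbf{(G2) Uniformization.}
\textit{Every compact tame set $Z\subset\R^k$ is the image of a compact real analytic manifold under an analytic map with the following property. Near each point there are local coordinates in which every component of the map is either zero or a monomial times a nonvanishing analytic function.}

This is Hironaka's theorem. It follows from \cite[Theorem 0.1 and Corollary 4.9]{BiM}, the latter applied on each connected component to the product of the nonzero components of the map.

\subsection{The assumptions}\label{assumptions}
In (\ref{rec}), the variables $x_n,Y_n,J_n,z_n,M_n$ are adapted to a filtration $\{\mathcal F_n\}$, with $J_n\in\mathcal J(x_n)$ and $z_n\in H(f(x_n),Y_n)$.
\begin{itemize}
\item[\textbf{(A1)}] $f$ is tame and locally Lipschitz, and $\mathcal J$ is a generalized Jacobian of $f$. The sets $H(v,i)\subset\R^m$ are nonempty. For some $K$ and $q\ge0$,
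\[
|J|\le K(1+|x|)^q\ \text{ for }J\in\mathcal J(x),\qquad |z|\le K(1+|v|)\ \text{ for }z\in H(v,i),
\]
and $\lambda(x)=(1+|x|)^{-2q}$.
\item[\textbf{(A2)}] The step sizes are deterministic and positive, with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.
\item[\textbf{(A3)}] $E[M_{n+1}\mid\mathcal F_n]=0$ and $E[|M_{n+1}|^2\mid\mathcal F_n]\le K(1+|x_n|^2)$.
\item[\textbf{(A4)}] With respect to $\{\mathcal F_n\}$, $Y_n$ is an irreducible Markov chain on a finite set, with transition matrix $\mathsf P$ and stationary law $\nu$. If it has more than one state, then $\sum|a(n+1)-a(n)|<\infty$.
\end{itemize}
A suitable $q$ always exists when $\mathcal J$ is tame and locally bounded. The map $H$ need not be tame, continuous or convex-valued. Since $J=Df(x)$ for almost every $x$, $(A1)$ gives
\begin{equation}\label{growth}
|f(x)|\le C(1+|x|)^{q+1},\qquad |y_n|\le C(1+|x_n|).
\end{equation}

As in \cite{RB}, we use an upper limit, so that no scaling limit has to exist. Let $H_\infty(v,i)$ consist of all limits of sequences $z_k/c_k$ with $c_k\to\infty$, $v_k\to v$ and $z_k\in H(c_kv_k,i)$. Put $H_\infty(v)=\sum_i\nu(i)H_\infty(v,i)$.
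\begin{itemize}
\item[\textbf{(A5)}] $\ip zv<0$ for every unit vector $v$ and every $z\in H_\infty(v)$.
\end{itemize}
Pulling $H_\infty$ back through $f(x)=xv$ gives the scalar inclusion $\dot x\in\ip{v}{H_\infty(xv)}$. Assumption $(A5)$ says that all these inclusions point strictly towards the origin.

\begin{proposition}\label{envelope}
Under $(A1)$ and $(A5)$ there are constants $c>0$, $C$ and functions $p_i:\R^m\to\R$, positively homogeneous of degree two and Lipschitz on the unit sphere, such that
\[
\ip zv\le p_i(v)+C\ \text{ for }z\in H(v,i),\qquad \sum_i\nu(i)p_i(v)\le-c|v|^2 .
\]
\end{proposition}
\begin{proof}
For an integer $k\ge1$ and a unit vector $w$, put
\[
p_i^k(w)=\sup\Big\{\frac{\ip zv}{|v|^2}-k\Big|w-\frac v{|v|}\Big|\ :\ |v|\ge k,\ z\in H(v,i)\Big\}.
\]
This is a $k$-Lipschitz function with values in $[-2K,2K]$. Suppose that for every $k$ there is $w_k$ with $\sum_i\nu(i)p_i^k(w_k)\ge0$. Choose $(v_{k,i},z_{k,i})$ attaining the supremum to within $1/k$. Then $|w_k-v_{k,i}/|v_{k,i}||\le(4K+1)/k$. Along a subsequence, $w_k\to w$ and $z_{k,i}/|v_{k,i}|\to z_i\in H_\infty(w,i)$. It follows that $\sum_i\nu(i)\ip{z_i}w\ge0$, contrary to $(A5)$.

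Hence $\sum_i\nu(i)p_i^k$ is negative on the sphere for some $k$. Extend these $p_i^k$ homogeneously. The constant $C$ accounts for $|v|<k$.
\end{proof}

\section{Stability and convergence under tame parametrizations}\label{sec3}
We first describe the plan. An inversion moves infinity to the origin, and there we stratify the graph of a rescaled copy of $f$. We then look for a function whose gradient separates points at distance $t$ at the relative rate $\log(1/t)$, apart from an error along the strata. For a bounded number of points, $(G2)$ supplies such velocities. By $(G1)$ they fit together into a vector field, up to an admissible error. The main work is to replace this field by a \textit{gradient} with controlled second derivatives. We do so stratum by stratum, in the manner of Whitney's extension theorem. Applied to the graph of $f$, the result gives (\ref{eulerintro}), and stability follows by a Lyapunov argument.

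\subsection{A potential adapted to a stratification}\label{potential}
Fix a stratification as in $(G1)$, with $p\ge2$, and an integer $N\ge2$. Constants in this subsection depend only on these data. Let $P_x$ and $P_x^\perp$ be the orthogonal projections onto $T_x$ and $T_x^\perp$. Put
\[
\psi(v)=v\log^+\frac1{|v|},\qquad \varphi(t)=\int_0^ts\log^+\frac1s\,ds .
\]
Then $\psi$ is bounded and odd, and it is the gradient of $\varphi(|v|)$.

The admissible errors are measured by the sets
\begin{align*}
\sigma(x)&=\{w(x): w\text{ is $1$-Lipschitz on }\R^p,\ w(z)\in T_z\text{ for all }z\},\\
\Gamma(x,t)&=\sigma(x)+B_t .
\end{align*}
They are convex and symmetric. They are compact by the Arzel\`a-Ascoli theorem, since $w(0)=0$. The definition gives
\begin{equation}\label{gamma1}
\sigma(x)\subset T_x,\qquad \Gamma(x',t)\subset\Gamma(x,t+|x-x'|),\qquad P_x^\perp\Gamma(x,t)\subset B_t .
\end{equation}
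Property (b) of $(G1)$ gives
\begin{equation}\label{gamma2}
P_x\Gamma(x,t)\subset C\sigma(x)\qquad\text{for }x\in S^j,\ t\le2\dist(x,X^{j-1}).
\end{equation}
For $j=0$ this is trivial, because $P_x=0$.

\begin{lemma}\label{finite}
There is $C$ with the following property. For any points $x_1,\dots,x_l\in B_3$ with $l\le2p+2$, there are vectors $u_i\in T_{x_i}$ such that
\begin{equation}\label{config}
|u_i-u_k-\psi(x_i-x_k)|\le C|x_i-x_k|\qquad\text{for all }i,k .
\end{equation}
\end{lemma}
\begin{proof}
There are finitely many choices of $l$ and of the indices $j_i$ with $x_i\in S^{j_i}$, so we fix them. Apply $(G2)$ to
\[
Z=\big\{\big((x_i)_i,(x_i-x_k)_{i,k}\big): x_i\in X^{j_i}\cap B_3\big\}.
\]
Cover the manifold by finitely many relatively compact parts of the charts in $(G2)$, with all coordinates in $(-1,1)$. Take a preimage $w$ of the given configuration, and move it along the straight line with velocity $\dot w_r=w_r\log(1/|w_r|)$.

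Consider a component $g=e(w)\prod_rw_r^{\alpha_r}$ of the map, with $e$ nonvanishing. If $g(w)=0$, it remains zero along the line. Otherwise
\[
\dot g=g\sum_r\alpha_r\log\frac1{|w_r|}+O(|g|)=g\log\frac1{|g|}+O(|g|).
\]
For a vector $v\in B_6$ we have $v_r\log(1/|v_r|)=\psi(v)_r+O(|v|)$. So the velocities $u_i=\dot x_i$ satisfy (\ref{config}). The point $x_i$ moves in $X^{j_i}$, in which $S^{j_i}$ is open. Hence $u_i\in T_{x_i}$.
\end{proof}

For $z\in S^j$ and $u\in T_z$, let $P'_z(u)$ be the derivative of $z\mapsto P_z$ along $S^j$ in the direction $u$. This symmetric matrix maps $T_z$ into $T_z^\perp$, and $T_z^\perp$ into $T_z$.

\begin{lemma}\label{field}
There is a bounded map $\mathcal E:\R^p\to\R^p$ with $\mathcal E(x)\in T_x$ and
\begin{equation}\label{pair}
\mathcal E(x')-\mathcal E(x)-\psi(x'-x)\in C\,\Gamma(x,|x'-x|)\qquad\text{for all }x,x' .
\end{equation}
Moreover, for $z\in S^j$ with $j\ge1$, $u\in T_z$ and $v\in\sigma(z)\cup\{\mathcal E(z)\}$,
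\begin{equation}\label{curv}
|P_z'(u)v|\le C|u|,\qquad |P_z'(u)|\le\frac{C|u|}{\dist(z,X^{j-1})}.
\end{equation}
\end{lemma}
\begin{proof}
For each $x\in B_3$ fix a chain $x=x^{(0)},x^{(1)},\dots$ as follows. If $x^{(k)}\in S^j$ with $j\ge1$, let $x^{(k+1)}$ be a point of $X^{j-1}$ nearest to $x^{(k)}$. The chain ends in $X^0$ and has at most $p+1$ points. Apply Lemma~\ref{finite} to it, and let $\mathcal E(x)$ be the vector obtained at $x$. The vector at the last point is zero, so $\mathcal E$ is bounded. Put $\mathcal E=0$ outside $B_3$.

Any two solutions of (\ref{config}) on this chain differ at $x$ by an element of $C\sigma(x)$. Indeed, their differences $w_k\in T_{x^{(k)}}$ vanish at the last point and satisfy $|w_k-w_{k+1}|\le Ct_k$, where $t_k=|x^{(k)}-x^{(k+1)}|$. If $w_{k+1}\in C\sigma(x^{(k+1)})$, then $w_k\in C\Gamma(x^{(k)},t_k)$ by (\ref{gamma1}). Hence $w_k\in C\sigma(x^{(k)})$ by (\ref{gamma2}).

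For $x,x'\in B_3$, apply Lemma~\ref{finite} to the union of their chains. The resulting vectors at $x$ and $x'$ lie in $\mathcal E(x)+C\sigma(x)$ and $\mathcal E(x')+C\sigma(x')$, which gives (\ref{pair}). In the remaining cases $|x|\ge2$ or $|x-x'|\ge1$. Then $\Gamma(x,|x-x'|)$ contains a fixed ball about $0$, and (\ref{pair}) follows from boundedness.

To prove (\ref{curv}), take a $C^2$ curve $c$ in $S^j$ with $c(0)=z$ and $c'(0)=u$. For $v\in T_z$, the derivative of $P^\perp_{c(t)}v$ at $0$ is $-P_z'(u)v$. If $v\in\sigma(z)$, then $|P^\perp_{c(t)}v|\le|c(t)-z|$ by (\ref{gamma1}). If $v=\mathcal E(z)$, then (\ref{pair}) gives
\[
|P^\perp_{c(t)}v|\le|P^\perp_{c(t)}\psi(z-c(t))|+C|c(t)-z| .
\]
The first term on the right is $O(t^2\log(1/|t|))$, which is $o(t)$. This proves the first bound. The second follows from the first, (\ref{gamma2}) and the symmetry of $P_z'(u)$.
\end{proof}

A stratum may have several sheets lying very close together. The next lemma separates them. For fixed $j$, write $\delta(x)=\min\{1,\dist(x,X^{j-1})\}$, with $\delta\equiv1$ if $j=0$.

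\begin{lemma}\label{sheets}
Let $j<p$. There is $c>0$ such that $S^j$ is a finite union of sets $\Delta$ with the following property. On the open set $\{x:\dist(x,\Delta)<c\,\delta(x)\}$ there is a $C^1$ map $\pi$ into $S^j$ with
\[
x-\pi(x)\perp T_{\pi(x)},\qquad |x-\pi(x)|\le\dist(x,\Delta).
\]
\end{lemma}
\begin{proof}
For $j=0$ take singletons. Let $j\ge1$ and $z\in S^j$. By (\ref{gamma1}) and (\ref{gamma2}), $|P_{z'}^\perp P_z|\le C|z-z'|/\delta(z)$ for $z'\in S^j$. So for a small constant $c_0$, the set $S^j\cap B_{c_0\delta(z)}(z)$ is closed, and its tangent planes are graphs over $T_z$ with slope at most $1$.

Put $s=c_1\delta(z)$, with $c_1$ much smaller than $c_0$. Let $D$ be the open disc of radius $10s$ about $z$ in $z+T_z$. By lifting segments of $D$, we see that each point of $S^j\cap B_s(z)$ lies on a unique graph $\Sigma\subset S^j$ of a $1$-Lipschitz $C^2$ map over $D$. By (\ref{curv}), the second derivatives of this map are at most $C/\delta(z)$. Distinct graphs are disjoint, and each contains an isolated point of $S^j\cap(z+T_z^\perp)$. By tameness their number is at most some $k_0$ independent of $z$.

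Let $x\in B_{2s}(z)$. As a function on $D$, the squared distance from $x$ to a point of $\Sigma$ has positive definite Hessian if $c_1$ is small. It is at most $(3s)^2$ somewhere, and at least $(8s)^2$ at the boundary. So $x$ has a unique nearest point $\pi_\Sigma(x)$ on $\Sigma$, and $\pi_\Sigma$ is $C^1$ by the implicit function theorem.

Choose a maximal family of points $z_i\in S^j$ for which the balls $B_{s_i/5}(z_i)$ are disjoint, where $s_i=c_1\delta(z_i)$. Since $\delta$ is $1$-Lipschitz, the balls $B_{s_i}(z_i)$ cover $S^j$. By comparison of volumes, each $B_{2s_i}(z_i)$ meets boundedly many of the others. We can therefore split the indices into finitely many classes, in each of which the balls $B_{2s_i}(z_i)$ are disjoint.

Number the graphs at $z_i$ as $\Sigma_{i,k}$, $k\le k_0$. For one class and one $k$, let $\Delta$ be the union of the sets $\Sigma_{i,k}\cap B_{s_i}(z_i)$ that are defined. Take $c=c_1/4$. If a point of $\Sigma_{i,k}\cap B_{s_i}(z_i)$ is within $c\,\delta(x)$ of $x$, then $\delta(x)\le2\delta(z_i)$, so $|x-z_i|<2s_i$. This determines $i$, and we put $\pi(x)=\pi_{\Sigma_{i,k}}(x)$.
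\end{proof}

Let $\Omega=\R^p\setminus\{0\}$ and $\tau(x)=\min\{1,|x|\}^N/N$. For a set $Y$ containing $0$, define
\[
\rho_Y(x)=\max\big\{\tau(x),\ \min\{1,\dist(x,Y)\}\big\}.
\]
This function is $1$-Lipschitz, and $0<\rho_Y(x)\le\min\{1,|x|\}$ on $\Omega$. We call $Y$ \textit{resolved} if there are $\Phi\in C^3(\Omega)$ and $C$ such that, on $\Omega$,
\begin{equation}\label{resolved}
\nabla\Phi(x)-\mathcal E(x)\in C\,\Gamma(x,\rho_Y(x)),\qquad
|D^2\Phi|\le C\log\frac2{\rho_Y},\qquad |D^3\Phi|\le\frac C{\rho_Y}.
\end{equation}
The set $\{0\}$ is resolved. Indeed, $\mathcal E(x)=\psi(x)+O(|x|)$ by (\ref{pair}), so we may take $\varphi(|x|)$ times a smooth cutoff that equals $1$ near $0$ and is supported in $B_{1/2}$.

\begin{lemma}\label{smooth}
Let $\rho=\rho_Y$. Suppose that a locally Lipschitz function $\Psi$ on $\Omega$ has the following two properties.
\begin{itemize}
\item[(i)] $\nabla\Psi(x)-\mathcal E(x)\in C\,\Gamma(x,\rho(x))$ for almost every $x$.
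\item[(ii)] For each $x_0\in\Omega$ there is a polynomial $Q_{x_0}$ of degree at most two with $|D^2Q_{x_0}|\le C\log(2/\rho(x_0))$, such that $|\nabla\Psi-\nabla Q_{x_0}|\le C\rho(x_0)$ almost everywhere on $B_{\rho(x_0)/2}(x_0)$.
\end{itemize}
Then $Y$ is resolved.
\end{lemma}
\begin{proof}
Normalize so that $Q_{x_0}(x_0)=\Psi(x_0)$. Then $|\Psi-Q_{x_0}|\le C\rho(x_0)^2$ on the ball in (ii). Since $\rho$ is $1$-Lipschitz, there is a Whitney partition of unity $\{\chi_l\}$ on $\Omega$, supported in balls $B_{\rho(x_l)/8}(x_l)$ of bounded overlap, with $|D^k\chi_l|\le C\rho^{-k}$ for $k\le3$. Put $\Phi=\sum_l\chi_lQ_{x_l}$.

Fix $x_0$ and write $\rho_0=\rho(x_0)$. If $x_0$ is in the support of $\chi_l$, then $Q_{x_l}$ and $Q_{x_0}$ are both within $C\rho_0^2$ of $\Psi$ on $B_{\rho_0/4}(x_0)$. Their difference is a polynomial of degree at most two, so its $k$th derivative at $x_0$ is $O(\rho_0^{2-k})$. Consequently
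\[
|D^k(\Phi-Q_{x_0})(x_0)|\le C\rho_0^{2-k},\qquad k\le3 .
\]
This gives the last two bounds in (\ref{resolved}).

Since $\nabla Q_{x_0}$ is affine, it also shows that $\nabla\Phi(x_0)$ is within $C\rho_0$ of the average of $\nabla\Psi$ over $B_{\rho_0/2}(x_0)$. By (i), (\ref{gamma1}) and (\ref{pair}), almost everywhere on this ball,
\[
\nabla\Psi(x)\in\mathcal E(x_0)+\psi(x-x_0)+C\,\Gamma(x_0,\rho_0).
\]
The odd term averages to zero, and $\Gamma(x_0,\rho_0)$ is closed and convex. This gives the first bound.
\end{proof}

\begin{lemma}\label{step}
Let $j<p$, let $Y\supset X^{j-1}$ be resolved, and let $\Delta\subset S^j$ be one of the sets of Lemma~\ref{sheets}. Then $Y\cup\Delta$ is resolved.
\end{lemma}
\begin{proof}
Let $\Phi$ satisfy (\ref{resolved}), and write $\rho=\rho_Y$ and $\rho'=\rho_{Y\cup\Delta}\le\rho$. For a small constant $\eta\le1/32$, consider the open set
\[
Z=\{x\in\Omega:\rho'(x)<8\eta\rho(x)\}.
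\]
On $Z$ we have $\rho>\tau$, so $\rho\le\delta$ and $\dist(\cdot,\Delta)\le\rho'$. Thus $\pi$ is defined on $Z$ if $8\eta<c$. For $x\in Z$ write $z=\pi(x)$, $t=|x-z|$, and $\rho=\rho(x)$. Then
\[
t\le\rho'(x)\le\rho/4,\qquad \delta(z)\ge3\rho/4,\qquad \rho(z)\le5\rho/4 .
\]
Near $\Delta$ we shall replace $\Phi$ by the $C^1$ function
\[
\Theta(x)=\Phi(\pi(x))+\varphi(|x-\pi(x)|).
\]

\textit{Step 1: the derivatives of $\Phi$ at $z$.}
Put $v=P_z\nabla\Phi(z)$ and $\omega(z)=P_z^\perp\nabla\Phi(z)$. By (\ref{resolved}), (\ref{gamma1}), (\ref{gamma2}) and (\ref{curv}),
\begin{equation}\label{s1}
v-\mathcal E(z)\in C\sigma(z),\qquad|\omega(z)|\le C\rho,\qquad|P_z'(u)v|\le C|u|\quad(u\in T_z).
\end{equation}
Let $|w|=\rho/4$. By Taylor's formula, $\nabla\Phi(z+w)-\nabla\Phi(z)=D^2\Phi(z)w+O(\rho)$. By (\ref{resolved}) and (\ref{pair}), the same vector lies in $w\log(1/\rho)+C\Gamma(z,\rho)$. Projecting onto $T_z^\perp$ and using symmetry, we obtain
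\begin{equation}\label{s2}
|P_z^\perp L|=|LP_z^\perp|\le C,\qquad\text{where }L=D^2\Phi(z)-\log(1/\rho)\,I .
\end{equation}
The derivative of $\omega$ along $u\in T_z$ is $P_z^\perp Lu-P_z'(u)v-P_z'(u)\omega(z)$. By (\ref{curv}), (\ref{s1}) and (\ref{s2}), it has norm at most $C|u|$.

\textit{Step 2: the gradient of $\Theta$.}
Differentiating $P_{\pi(x)}(x-\pi(x))=0$ gives
\[
D\pi\,w=P_zw+P_z'(D\pi\,w)(x-z).
\]
By (\ref{curv}), if $\eta$ is small enough, then
\begin{equation}\label{s3}
|D\pi|\le2,\qquad|D\pi-P_z|\le Ct/\rho .
\end{equation}
The same identity and (\ref{s1}) give
\[
\ip v{D\pi\,w}-\ip vw=\ip{P_z'(D\pi\,w)v}{x-z}=O(t|w|).
\]
The range of $D\pi$ lies in $T_z$, so it is orthogonal to $\omega(z)$ and to $x-z$. Hence
\[
\nabla\Theta(x)=v+\psi(x-z)+O(t).
\]
Together with (\ref{s1}) and (\ref{pair}), this yields
\begin{equation}\label{s4}
\nabla\Theta(x)-\mathcal E(x)\in C\,\Gamma(x,\rho'(x)).
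\end{equation}
By Taylor's formula and (\ref{s2}), $\nabla\Phi(x)=v+\omega(z)+(x-z)\log(1/\rho)+O(t)$. Therefore
\begin{equation}\label{s5}
\nabla\Theta(x)-\nabla\Phi(x)=-\omega(z)+(x-z)\log(\rho/t)+O(t)=O(\rho).
\end{equation}
In the same way,
\[
\Theta(x)-\Phi(x)=-\ip{\omega(z)}{x-z}+\tfrac12t^2\log(\rho/t)+O(t^2)=O(\rho^2).
\]

\textit{Step 3: gluing.}
Let $\chi$ be the continuous piecewise linear function of $\rho'/\rho$ that equals $1$ for $\rho'/\rho\le4\eta$, equals $0$ for $\rho'/\rho\ge6\eta$, and is affine in between. Then $|\nabla\chi|\le C/\rho$. Put $\Psi=\Phi+\chi(\Theta-\Phi)$. By Step 2, almost everywhere on $\Omega$,
\begin{equation}\label{s6}
|\nabla\Psi-\nabla\Phi|\le C\rho .
\end{equation}
We check the hypotheses of Lemma~\ref{smooth} for $\rho'$. Where $\rho'<4\eta\rho$, property (i) is (\ref{s4}). Elsewhere $\rho\le C\rho'$, and (i) follows from (\ref{resolved}) and (\ref{s6}).

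For (ii), fix $x_0$ and write $\rho_0=\rho(x_0)$ and $\rho_0'=\rho'(x_0)$. Let $Q$ be the second-order Taylor polynomial of $\Phi$ at $x_0$. On the ball $B=B_{\rho_0'/2}(x_0)$ we have $|\nabla\Phi-\nabla Q|\le C\rho_0'$. If $\rho_0'\ge\eta\rho_0$, then $Q$ works, by (\ref{s6}).

Otherwise $\rho'<4\eta\rho$ on $B$, so $\Psi=\Theta$ there. Put $z_0=\pi(x_0)$ and $\Lambda=\log(\rho_0/\rho_0')$. For $x\in B$,
\begin{align*}
\omega(z)&=\omega(z_0)+O(\rho_0'),\\
(x-z)\log(\rho/t)&=\Lambda\,(x-z)+O(\rho_0'),\\
x-z&=P_{z_0}^\perp(x-z_0)+O(\rho_0'^{\,2}/\rho_0).
\end{align*}
The first line follows from Step 1 and (\ref{s3}). The second holds because $t\,|\log(\rho_0'/t)|\le C\rho_0'$. The third holds because $D\pi=P_{z_0}+O(\rho_0'/\rho_0)$ on $B$, by (\ref{curv}) and (\ref{s3}). Since $\Lambda\rho_0'/\rho_0\le1$, formula (\ref{s5}) shows that
\[
Q(x)-\ip{\omega(z_0)}x+\tfrac12\Lambda\,|P_{z_0}^\perp(x-z_0)|^2
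\]
has the properties required in (ii).
\end{proof}

\begin{proposition}\label{pot}
There are $\Phi\in C^3(\Omega)$ and $C$ such that, for $0<|x|\le1$ and all $z\in\R^p$,
\begin{equation}\label{potential-eq}
\big|P_z^\perp\big(\nabla\Phi(x)-\psi(x-z)\big)\big|\le C\big(|x-z|+|x|^N\big),\qquad|D^2\Phi(x)|\le C\log\frac2{|x|}.
\end{equation}
\end{proposition}
\begin{proof}
Start from $\{0\}$ and add the sets of Lemma~\ref{sheets} in order of dimension. Finitely many applications of Lemma~\ref{step} show that $Y=X^{p-1}$ is resolved. We have $\Gamma(x,\rho_Y(x))\subset C\Gamma(x,\tau(x))$. This is trivial on $Y$, and follows from (\ref{gamma2}) on $S^p$, where $P_x=I$. By (\ref{gamma1}) and (\ref{pair}),
\[
\nabla\Phi(x)\in\mathcal E(z)+\psi(x-z)+C\,\Gamma(z,|x-z|+\tau(x)).
\]
Now project onto $T_z^\perp$. The bound on $D^2\Phi$ follows from $\rho_Y\ge\tau$.
\end{proof}

\subsection{An Euler identity at infinity}
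\begin{theorem}[Euler identity for tame maps]\label{euler}
Let $f:\R^d\to\R^m$ be tame and locally Lipschitz. Let $\mathcal J$ be a generalized Jacobian of $f$ with $|J|\le K(1+|x|)^q$ for $J\in\mathcal J(x)$. Then there are a nonnegative function $V\in C^2(\R^d)$ with bounded Hessian and constants $r_0$, $C$ such that, for $|x|\ge r_0$ and $J\in\mathcal J(x)$,
\begin{gather}
\Big|V(x)-\frac{|x|^2}2\Big|\le\frac{C|x|^2}{\log|x|},\qquad|\nabla V(x)-x|\le\frac{C|x|}{\log|x|},\label{e1}\\
\big|\log|x|\cdot J\nabla V(x)-f(x)\log|f(x)|\big|\le C(1+|f(x)|).\label{e2}
\end{gather}
\end{theorem}
\begin{proof}
Let $\iota(u)=u/|u|^2$, and write $x=\iota(u)$ and $r=|x|=1/|u|$. Then $D\iota(u)$ is $r^2$ times a reflection, $D\iota(u)u=-x$, and $D\iota(x)=r^{-4}D\iota(u)$. Fix an integer $N\ge q+3$. For $J\in\mathcal J(x)$ put
\[
g(u)=|u|^Nf(x),\qquad \tilde J=|u|^NJ\,D\iota(u)+N\,g(u)\,u^\top/|u|^2 .
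\]
Then $|g(u)|\le C|u|^2$ and $|\tilde J|\le C|u|$ for small $u$. Choose $u_0$ so small that the graph of $g$ over $\{0<|u|<u_0\}$ lies in the unit ball of $\R^p=\R^d\times\R^m$.

Apply $(G1)$ to $(\R^d\times\{0\})\cap B_1$ and to the parts of this graph lying over the sets $\iota(\mathcal M\setminus\{0\})$, where $\mathcal M$ runs through the manifolds in (\ref{projformula}). Take $\Phi$ from Proposition~\ref{pot}. It extends continuously to $0$, and we normalize $\Phi(0)=0$. Put $W(u)=\Phi(u,0)$ and write $\nabla\Phi(u,0)=(\nabla W(u),w')$. We use (\ref{potential-eq}) at the point $(u,0)$ with three choices of $z$.

Taking $z=0$ gives
\begin{equation}\label{W}
\nabla W(u)=u\log r+O(|u|),\qquad W(u)=\varphi(|u|)+O(|u|^2).
\end{equation}
Taking $z=(u,0)$, where $T_z\subset\R^d\times\{0\}$, gives $|w'|\le C|u|^N$. Finally take $z=(u,g(u))$. By (\ref{projformula}) and the chain rule, the bounded linear map $(w_1,w_2)\mapsto\tilde Jw_1-w_2$ vanishes on $T_z$. Applying it to $\nabla\Phi(u,0)+(0,\psi(g))$ gives
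\[
\tilde J\,\nabla W=\psi(g)+O(|g|+|u|^N).
\]
Now $\psi(g)=g\,(N\log r-\log|f|)$. By (\ref{W}), the second term of $\tilde J$ contributes $Ng\log r+O(|g|)$ to the left side. Cancel this term and divide by $|u|^N$. The field $X(x)=-D\iota(u)\nabla W(u)$ then satisfies
\begin{equation}\label{X}
X(x)=x\log r+O(r),\qquad JX(x)=f(x)\log|f(x)|+O(1+|f(x)|).
\end{equation}

For small $u$ put $\varrho(u)=\varphi^{-1}(W(u))$. By (\ref{W}), $\varrho=|u|(1+O(1/\log r))$. Moreover
\[
\nabla\varrho=\frac{\nabla W}{\varphi'(\varrho)}=O(1),\qquad
D^2\varrho=\frac{D^2W-\varphi''(\varrho)\nabla\varrho\,\nabla\varrho^\top}{\varphi'(\varrho)}=O(r).
\]
For large $x$ define $V(x)=\frac12\varrho(\iota(x))^{-2}$. Since $|D\iota(x)|=r^{-2}$ and $|D^2\iota(x)|\le Cr^{-3}$, the Hessian of $V$ is bounded. Its gradient is
\[
\nabla V(x)=\frac{X(x)}{r^4\varrho^4\log(1/\varrho)}=\Big(1+O\Big(\frac1{\log r}\Big)\Big)\frac{X(x)}{\log r},
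\]
where the factor in parentheses is a scalar. Thus (\ref{e1}) and (\ref{e2}) follow from (\ref{X}), because $|f|\,\big|\log|f|\big|\le C(1+|f|)\log r$. Multiplying $V$ by a smooth cutoff extends it to $\R^d$.
\end{proof}

\subsection{Stability theorem}
Call a real sequence $\{\zeta_n\}$ \textit{negligible} if $\sum\zeta_n$ and $\sum\zeta_n^2$ both converge. A sum of two negligible sequences is negligible. For a negligible sequence and large $n_0$, all the products $\prod_{k=n_0}^{n-1}(1+\zeta_k)$ lie in $[1/2,2]$.

\begin{lemma}\label{pathwise}
Let $x_{n+1}=x_n+a(n)[y_n+M_{n+1}]$, where $y_n$ is adapted, $|y_n|\le C(1+|x_n|)$, and $(A2)$, $(A3)$ hold. Let $U\ge1$ be a $C^2$ function with
\begin{equation}\label{Ubounds}
|\nabla U(x)|\le\frac{CU(x)}{1+|x|},\qquad|D^2U(x)|\le\frac{CU(x)}{(1+|x|)^2}.
\end{equation}
Then almost surely there is a negligible sequence $\{\zeta_n\}$ such that, for all large $n$,
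\[
U(x_{n+1})\le(1+\zeta_n)U(x_n)+a(n)\ip{\nabla U(x_n)}{y_n}.
\]
\end{lemma}
\begin{proof}
Put $d_n=|x_{n+1}-x_n|/(1+|x_n|)$. Then $E[d_n^2]\le Ca(n)^2$, so $\sum d_n^2<\infty$ almost surely. Once $d_n\le1/2$, the first bound in (\ref{Ubounds}) gives $U\le CU(x_n)$ on the segment $[x_n,x_{n+1}]$. Taylor's formula then gives the inequality with
\[
\zeta_n=a(n)\frac{\ip{\nabla U(x_n)}{M_{n+1}}}{U(x_n)}+Cd_n^2 .
\]
The first term is a martingale difference with variance at most $Ca(n)^2$. Hence $\{\zeta_n\}$ is almost surely negligible.
\end{proof}

We apply the lemma to the following functions. Fix a smooth nondecreasing $\beta_0$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. With $V$ from Theorem~\ref{euler} and a large constant $b$, put
\begin{equation}\label{Udef}
U(x)=1+\int_0^{V(x)}\beta_0(s/b)\,\tfrac12\log(2s)\,ds,\qquad\beta(x)=\beta_0(V(x)/b).
\end{equation}
Then $U$ is comparable to $(1+|x|)^2\log(2+|x|)$ and satisfies (\ref{Ubounds}). Its gradient is $\beta\cdot\frac12\log(2V)\,\nabla V$ where $\beta>0$, and zero elsewhere. By increasing $b$ we can make $\beta$ vanish on any given ball.

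\begin{theorem}[Stability Theorem]\label{main}
Assume $(A1)$--$(A5)$, let $\mu\ge0$, and put $t_n=\sum_{k<n}a(k)\lambda(x_k)$.
\begin{itemize}
\item[(i)] There is a deterministic constant $C_*$, independent of $x_0$, $\mu$, the step sizes and the martingale noise, such that almost surely $t_n\to\infty$ and
\[
\limsup_{n\to\infty}\frac1{t_n}\sum_{k<n}a(k)\lambda(x_k)|f(x_k)|^2\le C_*,\qquad|x_n|^2\log(2+|x_n|)=O(t_n).
\]
\item[(ii)] If $f$ is proper or $\mu>0$, then $\sup_n|x_n|<\infty$ almost surely.
\end{itemize}
\end{theorem}
\begin{proof}
\textit{Step 1: the drift.}
Let $U$ be given by (\ref{Udef}). By (\ref{e1}), $\frac12\log(2V)=\log|x|+O(1/\log|x|)$. So for all large $b$, Theorem~\ref{euler} gives
\[
J\nabla U=\beta\,\big[f\log(2+|f|)+O(1+|f|)\big],\qquad\ip{\nabla U}x\ge\beta|x|^2,
\]
with an implied constant independent of $b$. By $(A1)$ and Proposition~\ref{envelope}, $\ip{\nabla U(x_n)}{y_n}\le g(x_n,Y_n)$, where
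\[
g(x,i)=\beta(x)\lambda(x)\Big[p_i(f(x))\log(2+|f(x)|)+C_1(1+|f(x)|^2)-\mu|x|^2\Big].
\]
This bound is continuous in $x$, although $\mathcal J$ and $H$ need not be. After averaging over $i$, the logarithm dominates $C_1$ when $|f|$ is large. Hence
\begin{equation}\label{drift}
\bar g(x):=\sum_i\nu(i)g(x,i)\le\beta(x)\lambda(x)\big[C_2-|f(x)|^2-\mu|x|^2\big],
\end{equation}
with $C_2>0$ independent of $b$ and $\mu$.

\textit{Step 2: the Markov noise.}
Put $G(x,i)=(g(x,i)-\bar g(x))/U(x)$. By (\ref{growth}) and the choice of $\lambda$, we have $|g|\le CU$ and, almost everywhere, $|\nabla_xg|\le CU/(1+|x|)$. So $G$ is bounded and
\begin{equation}\label{Glip}
|G(x',i)-G(x,i)|\le C|x'-x|/(1+|x|)\qquad\text{for all }x,x' .
\end{equation}
We claim that $\{a(n)G(x_n,Y_n)\}$ is almost surely negligible. Its squares are summable, and it vanishes if the chain has one state. Otherwise we use the Poisson equation, as in \cite{BMP}. Since $G(x,\cdot)$ has $\nu$-mean zero, a fixed linear map applied to it gives $\hat G(x,\cdot)$ with $\hat G-\mathsf P\hat G=G$. The function $\hat G$ is also bounded and satisfies (\ref{Glip}). Write
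\begin{align*}
G(x_n,Y_n)={}&\big[\hat G(x_n,Y_{n+1})-\mathsf P\hat G(x_n,Y_n)\big]+\big[\hat G(x_n,Y_n)-\hat G(x_{n+1},Y_{n+1})\big]\\
&+\big[\hat G(x_{n+1},Y_{n+1})-\hat G(x_n,Y_{n+1})\big].
\end{align*}
Multiply by $a(n)$ and sum. The first bracket gives a martingale bounded in $L^2$. The second gives a convergent series, by summation by parts and $(A4)$. The third has expected absolute value at most $Ca(n)$, so its series converges absolutely. This proves the claim.

Together with Lemma~\ref{pathwise}, it shows that almost surely, for a negligible $\{\zeta_n\}$ and all large $n$,
\begin{equation}\label{key}
U(x_{n+1})\le(1+\zeta_n)U(x_n)+a(n)\bar g(x_n).
\end{equation}

\textit{Step 3: conclusion.}
In case (ii), the bracket in (\ref{drift}) is negative outside a ball. Choose $b$ so that $\beta$ vanishes on that ball. Then $\bar g\le0$, and (\ref{key}) shows that $U(x_n)$ is bounded.

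For (i), fix any admissible $b$. Take $n_0$ large, divide (\ref{key}) by $\prod_{k=n_0}^{n}(1+\zeta_k)$, and sum. By (\ref{drift}),
\[
U(x_n)+\sum_{k=n_0}^{n-1}a(k)\lambda(x_k)\beta(x_k)|f(x_k)|^2\le2U(x_{n_0})+4C_2t_n .
\]
If $t_n$ were bounded, then so would be $x_n$. The numbers $\lambda(x_n)$ would then be bounded away from zero, contradicting $\sum a(n)=\infty$. So $t_n\to\infty$. Both estimates in (i) follow, with $C_*=4C_2+\sup(1-\beta)|f|^2$.
\end{proof}

\begin{corollary}\label{conv}
In case (ii) of Theorem~\ref{main}, suppose that the chain has one state and that $y_n\in h(x_n)$ for a Marchaud map $h$. Then almost surely the limit set of $\{x_n\}$ is a compact, connected, internally chain transitive set of $\dot x\in h(x)$.
\end{corollary}
\begin{proof}
Since the iterates are bounded, $(A2)$ and $(A3)$ imply that $\sum a(n)M_{n+1}$ converges almost surely. Now apply \cite[Proposition 1.3 and Theorem 3.6]{BHS}.
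\end{proof}

\section{Relation to the stability theorem of Borkar and Meyn}\label{sharp}
\subsection{The test on lines is sharp}
Assumption $(A5)$ is stronger than asymptotic stability of $\dot v\in H_\infty(v)$. A theorem that covers all models has to ask for more, as the next statement shows.

\begin{proposition}\label{converse}
Let the chain have one state, let $H$ have nonempty values and linear growth, and assume $(A2)$. Suppose that the scaling limit exists, in the sense that $\dist(z,H(cv)/c)\to0$ as $c\to\infty$ for all $z\in H_\infty(v)$. Put
\[
\kappa=\sup\{\ip zv:|v|=1,\ z\in H_\infty(v)\}.
\]
If $\kappa<0$, then (\ref{rec}) is stable for every proper model and every noise satisfying $(A1)$ and $(A3)$. If $\kappa>0$, then for some proper linear model with $d=1$, there is a run of (\ref{rec}) with $\lambda\equiv1$, $\mu=0$ and $M_n=0$ in which $|f(x_n)|\to\infty$.
\end{proposition}
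\begin{proof}
The first statement is Theorem~\ref{main}. For the second, take a unit vector $v$ and $z\in H_\infty(v)$ with $\ip zv=2\alpha>0$, and let $f(x)=xv$. For all large $x$ there is $z'\in H(xv)$ with $\ip{z'}v\ge\alpha x$. Starting from a large $x_0$, these selections give $x_{n+1}\ge(1+\alpha a(n))x_n$.
\end{proof}

Thus, apart from the case $\kappa=0$, stability for all proper linear models is equivalent to stability for all proper models satisfying $(A1)$.

\subsection{Three examples}
In these examples $\lambda\equiv1$, $\mu=0$ and there is no noise.

\textit{The test in parameter space can fail.} Take $H(v)=-v$ and
\[
f(x_1,x_2)=\big(x_2-(1+|x_1|)^{1/2},\ (1+|x_1|)^{1/8}\big).
\]
This model is Lipschitz, semialgebraic and proper, so Theorem~\ref{main}(ii) applies. The scaling limit of the mean field $h=-Df^\top f$ vanishes on the $x_1$-axis. Hence the hypotheses of \cite{BM,RB} fail. The Euclidean norm is not a Lyapunov function either. On the curve $x_2=(1+x_1)^{1/2}-1$ we have $\ip x{h(x)}\sim\frac12\sqrt{x_1}$ as $x_1\to\infty$.

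\textit{Tameness is needed.} The following is a Lipschitz version of the spiral of \cite{TV}. Identify $\R^2$ with $\mathbb C$, and take $H(v)=(-1+2\mathrm i)v$ and $f(x)=x\,e^{\mathrm i\log|x|}$ for $x\in\R$. Then $(A5)$ holds, and $f$ is Lipschitz and proper. But $f'(x)^\top H(f(x))=x$, so $x_{n+1}=(1+a(n))x_n$ and the output diverges whenever $x_0\ne0$.

\textit{Part (ii) needs its extra hypothesis.} Take $H(v)=-v$, $f(x)=1/(1+x^2)$ and $x_0>0$. Then $y_n=2x_n/(1+x_n^2)^3$, so $x_n\to\infty$, while the outputs stay bounded.

\section{Applications: temporal difference learning \& stochastic gradient descent}
\subsection{Temporal difference learning with nonlinear models}\label{td}
Let $S_n$ be an irreducible Markov chain on $\{1,\dots,m\}$, with rewards $R(s,s')$ and discount factor $\gamma\in[0,1)$. The component $f_s(x)$ approximates the value of the state $s$. On-policy $TD(0)$ is the recursion
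\begin{equation}\label{tdrec}
x_{n+1}=x_n+a(n)\lambda(x_n)\Big[\big(R(S_n,S_{n+1})+\gamma f_{S_{n+1}}(x_n)-f_{S_n}(x_n)\big)\,\xi_n-\mu x_n\Big],
\end{equation}
where $\xi_n^\top$ is row $S_n$ of a matrix $J_n\in\mathcal J(x_n)$ chosen as a function of the past. The standard algorithm has $\lambda\equiv1$ and $\mu=0$.

\begin{corollary}\label{tdcor}
Let $f$, $\mathcal J$ and $\lambda$ be as in $(A1)$. Let the step sizes be nonincreasing and satisfy $(A2)$. Then (\ref{tdrec}) satisfies both conclusions of Theorem~\ref{main}. In particular, almost surely $\liminf_n|f(x_n)|^2\le C_*$, and the iterates are bounded if $f$ is proper or $\mu>0$.
\end{corollary}
\begin{proof}
The pairs $Y_n=(S_n,S_{n+1})$ form an irreducible chain on the possible transitions. With $e_s$ denoting the coordinate vectors, take
\[
H(v,(s,s'))=\{(R(s,s')+\gamma v_{s'}-v_s)e_s\}.
\]
Let $(S,S')$ have the stationary law. Then $S$ and $S'$ have the same distribution, which has full support. By the Cauchy-Schwarz inequality, as in \cite{TV},
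\[
\ip{H_\infty(v)}v=\gamma E[v_Sv_{S'}]-E[v_S^2]\le-(1-\gamma)E[v_S^2]<0\qquad(v\ne0).
\]
So $(A5)$ holds.
\end{proof}

For a globally Lipschitz tame model with Clarke subgradients, this is a statement about unmodified $TD(0)$, run along a single trajectory. For a deep ReLU network with backpropagation, the only change is the scalar factor $\lambda$. No projection, reversibility, homogeneity or condition on the width or initialization is required. The bound of \cite{BB} for the homogeneous mean $ODE$ has an explicit constant, whereas $C_*$ is not explicit.

\begin{remark}
The same conclusions hold for $Q$-learning on a finite model, under a fixed behaviour policy that makes the state-action chain irreducible and gives every action probability at least $p_0>\gamma^2$. Indeed, in stationarity $E[\max_a v(S',a)^2]\le E[v(S,A)^2]/p_0$. Hence
\[
\ip{H_\infty(v)}v\le(\gamma/\sqrt{p_0}-1)\,E[v(S,A)^2].
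\]
Conditions of this type were introduced for linear models in \cite{MMR}.
\end{remark}

\subsection{Stochastic gradient descent with constant errors}\label{sgd}
Let $\partial F$ be the Clarke subdifferential of $F:\R^d\to\R$. Following \cite{RB}, consider
\begin{equation}\label{sgdrec}
x_{n+1}=x_n+a(n)[y_n+M_{n+1}],\qquad y_n\in-\partial F(x_n)+B_\epsilon,
\end{equation}
with $y_n$ adapted. The theorem of \cite{RB} gives stability when the scaling limit of $-\partial F$ is asymptotically stable. For a globally Lipschitz $F$ that limit is zero.

For tame objectives, \textbf{Davis, Drusvyatskiy, Kakade and Lee} \cite{DDKL} analyze the case $\epsilon=0$, with boundedness assumed or enforced by a constraint or a regularizer. The stability results of \cite{JL,XHT} need sufficiently small steps. \textbf{Bolte, Le, Moulines and Pauwels} \cite{BLMP} treat the noiseless recursion for Lipschitz semialgebraic objectives, with sufficiently small errors and steps. Theorem~\ref{euler} gives the exact error threshold, with no smallness condition on the steps.

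\begin{theorem}\label{threshold}
Let $F$ be tame, locally Lipschitz and bounded below, with $|\xi|\le K(1+|x|)$ for $\xi\in\partial F(x)$. Assume $(A2)$ and $(A3)$, and put $\ell=\liminf_{|x|\to\infty}F(x)/|x|\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\epsilon<\ell$, or if $\epsilon=0$ and $F$ is coercive, then the iterates of (\ref{sgdrec}) are almost surely bounded.
\item[(ii)] If $\epsilon>\ell$, then (\ref{sgdrec}) has a run with $M_n=0$ and $|x_n|\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Apply Theorem~\ref{euler} with $f=F$ and $\mathcal J=\partial F$. In both cases $F$ is coercive. For large $r=|x|$ and $y\in-\partial F(x)+B_\epsilon$,
\[
\ip{\nabla V(x)}y\le-F(x)\,\frac{\log F(x)-C}{\log r}+\epsilon r\Big(1+\frac C{\log r}\Big).
\]
If $\epsilon=0$, this is negative for large $r$. If $\epsilon<\ell'<\ell$, it is at most $(\epsilon-\ell'+o(1))r$, which is again negative. So for large $b$, the function (\ref{Udef}) satisfies $\ip{\nabla U(x_n)}{y_n}\le0$ for all $n$. Lemma~\ref{pathwise} shows that $U(x_n)$ is bounded.

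(ii) Let $F_*(r)=\min_{|x|=r}F(x)$, and let $c(r)$ be a tame selection of minimizers. Both are $C^1$ for large $r$, and $c(r)/r$ tends to a unit vector $\theta$. By monotonicity and l'H\^opital's rule, $c'(r)\to\theta$ and $F_*'(r)\to\ell$. The function $F(x)-F_*(|x|)$ attains its minimum at $c(r)$. Therefore
\[
\xi(r):=F_*'(r)\,c(r)/r\in\partial F(c(r)),\qquad\xi(r)\to\ell\theta .
\]
Choose $s\in(0,\epsilon-\ell)$, and put $r_{n+1}=r_n+s\,a(n)$ and $x_n=c(r_n)$. If $r_0$ is large, then $y_n=(x_{n+1}-x_n)/a(n)$ is uniformly close to $s\theta$. Hence $|y_n+\xi(r_n)|\le\epsilon$ for all $n$, while $r_n\to\infty$.
\end{proof}

In case (i), the limit set is internally chain transitive for $\dot x\in-\partial F(x)+B_\epsilon$, as in Corollary~\ref{conv}. If $\epsilon=0$, the theorem of \cite{DDKL} now applies with no boundedness hypothesis. Almost surely $F(x_n)$ converges and every limit point of $\{x_n\}$ is critical.

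\section{Discussion on the scope of the results}
The scaling method of \cite{BM,RB} examines the mean field at the single length scale $|x|$. A nonlinear model has structure at many smaller scales. In the first example of Section~\ref{sharp}, a valley lies at distance $\sqrt{|x|}$ from an axis. The function $V$ assigns to each scale $t\in[1,|x|]$ its own rate of expansion, $\log t/\log|x|$. To apply Theorem~\ref{main} one never has to compute $V$. It is enough to check $(A5)$, which is the calculation already needed for linear models.

The idea of pairing a mean field with the position vector and using Euler's identity is taken from \cite{BB}. Lipschitz stratifications have been used by \textbf{Lai and Song} \cite{LS} to study bounded subgradient sequences; see also \cite{CS} for a related stratified analysis. Those works follow the iterates from stratum to stratum. Here the stratification is used only to build one smooth function. This is what allows mean fields that are not gradients, and Markov noise.

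The results have the following limitations. The exponential function is not globally subanalytic, so sigmoid and softmax layers are not covered. Lipschitz stratifications can fail to exist in that setting \cite{NV}. For a model that is not proper, and with $\mu=0$, we bound the averages of $|f(x_n)|^2$ and not its supremum. We do not claim convergence to a point. The boundary cases $\kappa=0$ and $\epsilon=\ell$ are not settled in general.

\section{Conclusions}
Under $(A1)$--$(A4)$, a strict Borkar-Meyn test on one-dimensional linear models controls every locally Lipschitz tame model. It bounds the averaged outputs, and with properness or weight decay it bounds the iterates. In particular, the outputs of on-policy $TD(0)$ with such a model, damped as in $(A1)$, almost surely do not tend to infinity. The underlying Euler identity also gives the error threshold of Theorem~\ref{threshold}. Two natural problems remain: to treat models that involve the exponential function, and to let the transition probabilities of the chain depend on the iterate.

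\begin{thebibliography}{99}
\bibitem{AMP} C. Andrieu, \'E. Moulines and P. Priouret. Stability of stochastic approximation under verifiable conditions. \textit{SIAM J. Control Optim.} 44, 2005.
\bibitem{BHS} M. Bena\"im, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. \textit{SIAM J. Control Optim.} 44, 2005.
\bibitem{BMP} A. Benveniste, M. M\'etivier and P. Priouret. \textit{Adaptive Algorithms and Stochastic Approximations}. Springer, 1990.
\bibitem{BiM} E. Bierstone and P. Milman. Semianalytic and subanalytic sets. \textit{Publ. Math. IH\'ES} 67, 1988.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. \textit{SIAM J. Optim.} 18, 2007.
\bibitem{BLMP} J. Bolte, T. Le, \'E. Moulines and E. Pauwels. Inexact subgradient methods for semialgebraic functions. arXiv:2404.19517.
\bibitem{BP} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \textit{Math. Program.} 188, 2021.
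\bibitem{BCDKM} V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn. The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning. \textit{Ann. Appl. Probab.} 35, 2025.
\bibitem{BM} V. S. Borkar and S. P. Meyn. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. \textit{SIAM J. Control Optim.} 38, 2000.
\bibitem{BB} D. Brandfonbrener and J. Bruna. Geometric insights into the convergence of nonlinear TD learning. \textit{ICLR}, 2020.
\bibitem{CYLW} Q. Cai, Z. Yang, J. D. Lee and Z. Wang. Neural temporal-difference learning converges to global optima. \textit{NeurIPS}, 2019.
\bibitem{CS} E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. \textit{Found. Comput. Math.} 20, 2020.
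\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \textit{Duke Math. J.} 84, 1996.
\bibitem{JL} C. Josz and L. Lai. Global stability of first-order methods for coercive tame functions. arXiv:2308.00899.
\bibitem{LS} L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868.
\bibitem{LCZ} S. D. Liu, S. Chen and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. \textit{J. Mach. Learn. Res.} 26, 2025.
\bibitem{Maei} H. Maei, C. Szepesv\'ari, S. Bhatnagar, D. Precup, D. Silver and R. Sutton. Convergent temporal-difference learning with arbitrary smooth function approximation. \textit{NeurIPS}, 2009.
\bibitem{MMR} F. Melo, S. Meyn and M. I. Ribeiro. An analysis of reinforcement learning with function approximation. \textit{ICML}, 2008.
\bibitem{NV} N. Nguyen and G. Valette. Lipschitz stratifications in o-minimal structures. \textit{Ann. Sci. \'Ec. Norm. Sup\'er.} 49, 2016.
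\bibitem{Oll} Y. Ollivier. Approximate temporal difference learning is a gradient descent for reversible policies. arXiv:1805.00869.
\bibitem{Par88} A. Parusi\'nski. Lipschitz properties of semi-analytic sets. \textit{Ann. Inst. Fourier} 38, 1988.
\bibitem{Par94} A. Parusi\'nski. Lipschitz stratification of subanalytic sets. \textit{Ann. Sci. \'Ec. Norm. Sup\'er.} 27, 1994.
\bibitem{PSM} A. K. Paul, K. Shenoy and A. D. Mahindrakar. Stochastic recursive inclusions under biased perturbations: an input-to-state stability perspective. arXiv:2601.11462.
\bibitem{RB} A. Ramaswamy and S. Bhatnagar. A generalization of the Borkar-Meyn theorem for stochastic recursive inclusions. \textit{Math. Oper. Res.} 42, 2017. arXiv:1502.01953.
\bibitem{RB2} A. Ramaswamy and S. Bhatnagar. Stability of stochastic approximations with ``controlled Markov'' noise and temporal difference learning. \textit{IEEE Trans. Automat. Control} 64, 2019.
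\bibitem{TV} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \textit{IEEE Trans. Automat. Control} 42, 1997.
\bibitem{Vid} M. Vidyasagar. Convergence of stochastic approximation via martingale and converse Lyapunov methods. arXiv:2205.01303.
\bibitem{XHT} N. Xiao, X. Hu and K.-C. Toh. Stochastic subgradient methods with guaranteed global stability in nonsmooth nonconvex optimization. arXiv:2307.10053.
\end{thebibliography}
\end{document}
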